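# Minimax Estimation over Besov and Triebel Balls via Doubling

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Donoho and Johnstone on recovering a function in a Besov or Triebel ball from noisy samples. It covers the minimax rate, the minimax linear rate and the exact asymptotics with a periodic constant, over the whole original range of parameters. The constant arises as a monotone limit, because two rescaled copies of a ball fit side by side in the ball itself. Sampled data are compared with white noise by differentiating an entropy in two directions. The classical minimax theorem is the only statistical result quoted. The argument also gives exact asymptotics over every Triebel ball.

**Contents**

1. Introduction
2. Wavelets and function spaces
3. Estimation in sequence space
4. Minimax estimation over Besov and Triebel bodies
5. Minimax linear risk
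6. Asymptotic equivalence with sampled data
7. Discussion

Appendix

## 1. Introduction

Consider the recovery of a function $f$ on $[0,1]$ from the data

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n, \tag{1}$$

where the $z_i$ are independent standard normal variables. When $f$ is known to lie in a class $\mathcal F$, the benchmark is the *minimax risk*

$$\tilde{\mathcal R}(n,\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2,$$

where $\|\cdot\|$ is the norm of $L^2[0,1]$. Allowing only estimators linear in $(y_i)$ gives the *minimax linear risk* $\tilde{\mathcal R}_L(n,\mathcal F)$.

Donoho and Johnstone (1998), hereafter [DJ98], found the behavior of both risks over Besov and Triebel balls. As in that paper, the balls are defined through wavelet coefficients (Section 2). Put

$$p'=\max(p,2),\qquad \alpha'=\alpha-\frac1p+\frac1{p'},\qquad r=\frac{2\alpha}{2\alpha+1},\qquad r'=\frac{2\alpha'}{2\alpha'+1}.$$

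We write $\asymp$ when a ratio stays bounded away from $0$ and $\infty$, and $\sim$ when it tends to $1$.

**THEOREM 1.** *Let $\mathcal F$ be the ball of radius $C$ in $B^\alpha_{p,q}$ or $F^\alpha_{p,q}$, where either $1\le p,q\le\infty$ and $\alpha>1/p$, or $\alpha=p=q=1$. As $n\to\infty$,*

$$\tilde{\mathcal R}(n,\mathcal F)\asymp n^{-r},\qquad \tilde{\mathcal R}_L(n,\mathcal F)\asymp n^{-r'}.$$

*For Besov balls with $p\le q$, and for all the Triebel balls,*

$$\tilde{\mathcal R}(n,\mathcal F)\sim\gamma(C\sqrt n/\sigma)\,C^{2(1-r)}(\sigma^2/n)^r, \tag{2}$$

*where $\gamma(x)$ is positive, continuous and periodic in $\log_2x$.*

This is Theorem 1 of [DJ98], where the factor $\sigma^{2r}$ is absorbed into $\gamma$, with (2) extended to the Triebel scale. For the bump algebra $B^1_{1,1}$, for instance, the best rate is $n^{-2/3}$ and the best linear rate is $n^{-1/2}$.

The existing proof of (2) relaxes the ball to a moment constraint on priors and reduces the relaxed problem to scalar problems. It then renormalizes an optimization problem and conditions nearly least favorable priors back onto the ball. A separate paper [Donoho and Johnstone (1999)] carries the result from white noise to samples. We replace these steps with two observations.

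1. *Doubling.* Two signals from the ball can be compressed into the two halves of the interval. This makes the normalized risk increase along geometric sequences of noise levels. Being bounded, it converges.
2. *Stability.* Moving every signal by much less than the root minimax risk leaves that risk asymptotically unchanged. Sampling is a perturbation of this size.

Sections 2 and 3 fix the setting. Section 4 treats white noise, Section 5 linear estimators and Section 6 sampled data. Section 7 discusses scope and earlier work. Two elementary facts about the balls are verified in the Appendix.

## 2. Wavelets and function spaces

The hypotheses of Theorem 1 are in force throughout, and $\beta=\alpha+1/2$. The letter $K$ denotes constants depending only on the basis and on $\alpha,p,q,C,\sigma$.

We use the same orthonormal basis of $L^2[0,1]$ as [DJ98], due to Cohen, Daubechies and Vial (1993). It consists of $2^l$ scaling functions, spanning a space $V$, and wavelets $\psi_{jk}$ with $j\ge l$ and $0\le k<2^j$. We need only that these functions are continuously differentiable and that

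$$|\psi_{jk}|\le K2^{j/2},\qquad |\psi_{jk}'|\le K2^{3j/2},\qquad \psi_{jk}(t)=0\ \text{ if }\ |t-k2^{-j}|>K2^{-j}. \tag{3}$$

An array $\theta=(\theta_{jk})$ is identified with the function $\sum\theta_{jk}\psi_{jk}$. Set

$$u_j(t)=2^{j\beta}|\theta_{jk}|\quad\text{for } k\le 2^jt<k+1,\qquad c_j=\|u_j\|_{L^p}=2^{j(\beta-1/p)}\|\theta_{j\cdot}\|_{\ell^p}.$$

The Besov and Triebel norms of $\theta$ are, respectively,

$$\|\theta\|_{\mathbf b}=\|(c_j)_j\|_{\ell^q},\qquad \|\theta\|_{\mathbf f}=\big\|\,\|(u_j)_j\|_{\ell^q}\big\|_{L^p}.$$

They agree when $p=q$. The *body* $\Theta(C)$ is the set where the chosen norm is at most $C$. The ball $\mathcal F$ of [DJ98, (7) and (48)] is defined by the same norm with the scaling coefficients included. Thus $\mathcal F$ is convex and bounded in $L^2$, and

$$\Theta(C)\subset\mathcal F\subset\Theta(C)+V. \tag{4}$$

Define the *juxtaposition* $\theta\oplus\theta'$ to be the array whose level $l$ is zero and whose level $j+1$ lists first $\theta_{j\cdot}$ and then $\theta'_{j\cdot}$. We use two properties of the bodies.

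**[B1]** On $\Theta(C)$ we have $c_j\le C$ for all $j$, and hence $\|\theta_{j\cdot}\|_{\ell^2}\le C2^{-j\alpha'}$. An array supported on the single level $j$ has norm $c_j$.

**[B2]** In the Triebel case, and in the Besov case with $p\le q$, if $\theta,\theta'\in\Theta(C)$ then $\theta\oplus\theta'\in\Theta(2^\beta C)$.

The first is immediate from the definitions and Hölder's inequality. The second is checked in the Appendix, as is the next lemma. Let $Sf$ be the step function equal to $f(i/n)$ on $((i-1)/n,i/n]$.

**LEMMA 1.** *The wavelet series of each $f\in\mathcal F$ converges uniformly, and*

$$\delta_n:=\sup_{f\in\mathcal F}\|Sf-f\|=o(n^{-r/2}).$$

## 3. Estimation in sequence space

In the white noise model one observes $f+\varepsilon z$. This means that each coefficient of $f$ is seen with an independent $N(0,\varepsilon^2)$ error. By a *prior* we always mean a random element $X$ of $L^2$ that takes finitely many values and is independent of $z$. Its Bayes risk is

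$$b(\varepsilon,X)=E\|X-E(X\mid X+\varepsilon z)\|^2.$$

By sufficiency, this can be computed in any finite-dimensional subspace containing the values of $X$, with $z$ standard normal there. It is nondecreasing in $\varepsilon$, since noise can be added to the data. It satisfies $b(a\varepsilon,aX)=a^2b(\varepsilon,X)$ for $a>0$. It is additive over independent priors carried by disjoint sets of coordinates.

For $A\subset L^2$ define

$$\mathcal R(\varepsilon,A)=\sup\{b(\varepsilon,X): X\text{ is a prior with values in }A\}.$$

The maximum risk over $A$ of any estimator is at least $\mathcal R(\varepsilon,A)$. We need the converse only in finite dimensions.

**MINIMAX THEOREM** [see Le Cam (1986), Chapter 2]. *If $A$ is a bounded subset of a Euclidean space and $z$ is standard normal there, then*

$$\inf_{\hat x}\sup_{x\in A}E\|\hat x(x+\varepsilon z)-x\|^2=\mathcal R(\varepsilon,A).$$

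We record two simple bounds. If $A$ is convex, $0\in A$ and $\lambda\ge1$, then

$$\mathcal R(\varepsilon,A)\le\mathcal R(\lambda\varepsilon,A)=\lambda^2\mathcal R(\varepsilon,A/\lambda)\le\lambda^2\mathcal R(\varepsilon,A). \tag{5}$$

Estimating the $2^l$ scaling coefficients by their observed values, we get from (4)

$$\mathcal R(\varepsilon,\Theta(C))\le\mathcal R(\varepsilon,\mathcal F)\le\mathcal R(\varepsilon,\Theta(C))+2^l\varepsilon^2. \tag{6}$$

The data (1) fit into the same framework. Let $\varepsilon_n=\sigma/\sqrt n$, and let $e_i$ be $\sqrt n$ times the indicator of $((i-1)/n,i/n]$. The $e_i$ are orthonormal, and the step function with values $y_i$ is

$$\bar y=Sf+\varepsilon_n\sum_{i=1}^n z_ie_i.$$

Estimating $Sf$ from (1) is therefore a bounded normal mean problem in the span of the $e_i$. By the minimax theorem its minimax risk is $\mathcal R(\varepsilon_n,S\mathcal F)$. Changing the target from $Sf$ to $f$ alters any root mean squared error by at most $\delta_n$, so

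$$\big|\tilde{\mathcal R}(n,\mathcal F)^{1/2}-\mathcal R(\varepsilon_n,S\mathcal F)^{1/2}\big|\le\delta_n. \tag{7}$$

## 4. Minimax estimation over Besov and Triebel bodies

This section has two results. The first gives the order of the risk, together with a bound for the neighborhood $\mathcal F^\delta=\{f+g:f\in\mathcal F,\ \|g\|\le\delta\}$.

**THEOREM 2.** *As $\varepsilon\to0$, $\mathcal R(\varepsilon,\mathcal F)\asymp\varepsilon^{2r}$. For small $\varepsilon$ and every $\delta\ge0$,*

$$\mathcal R(\varepsilon,\mathcal F^\delta)^{1/2}\le K\varepsilon^r+2\delta. \tag{8}$$

The second upgrades the order to exact asymptotics.

**THEOREM 3.** *In the cases covered by* [B2],

$$\mathcal R(\varepsilon,\mathcal F)\sim\gamma(C/\varepsilon)\,C^{2(1-r)}\varepsilon^{2r},\qquad\varepsilon\to0,$$

*where $\gamma$ is positive and continuous, does not depend on $C$, and satisfies $\gamma(2^\beta x)=\gamma(x)$.*

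### 4.1. Hypercubes and thresholds

We prove Theorem 2. Define the integer $h$ by $2^{h\beta}\le C/\varepsilon<2^{(h+1)\beta}$, and take $\varepsilon$ small enough that $h\ge l$. Then $2^h\varepsilon^2\asymp\varepsilon^{2r}$.

For the lower bound, give the coefficients at level $h$ independent, equally likely values $\pm\varepsilon$, and set all others to zero. This prior lies in $\Theta(C)$ by [B1]. Its Bayes risk is $2^h\varepsilon^2$ times the Bayes risk of one random sign in unit noise, which is positive.

For the upper bound, let $\eta_\tau(x)$ be the point of $[x-\tau,x+\tau]$ nearest to $0$. This is soft thresholding, and it is 1-Lipschitz. If $|v|\le\tau$, then $\eta_\tau(\xi+v)$ lies between $0$ and $\xi$, and within $2\tau$ of $\xi$. Hence, for every $v$,

$$|\eta_\tau(\xi+v)-\xi|\le\min(|\xi|,2\tau)+(|v|-\tau)_+.$$

With $\phi$ the standard normal density, $E(|z|-m)_+^2=2\int_0^\infty x^2\phi(x+m)\,dx\le e^{-m^2/2}$. Putting $\nu=\min(p,2)$, we obtain

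$$E\big(\eta_{m\varepsilon}(\xi+\varepsilon z)-\xi\big)^2\le2\varepsilon^2\big[(2m)^{2-\nu}|\xi/\varepsilon|^\nu+e^{-m^2/2}\big].$$

Let the estimator $T$ keep the $2^{h+1}$ observed coefficients up to level $h$, and apply $\eta_{m\varepsilon}$ at level $h+m$ for $m\ge1$. Since $\|u_j\|_{L^\nu}\le c_j\le C$, the average of $|\theta_{jk}/\varepsilon|^\nu$ over level $j=h+m$ is at most $2^{(1-m)\beta\nu}$. So for $f\in\mathcal F$,

$$E\|T(f+\varepsilon z)-f\|^2\le2^{h+1}\varepsilon^2\Big\{1+\sum_{m\ge1}2^m\big[(2m)^{2-\nu}2^{(1-m)\beta\nu}+e^{-m^2/2}\big]\Big\}\le K\varepsilon^{2r}.$$

The series converges because $\beta>\max(1/p,1/2)=1/\nu$.

Finally, $T$ is 1-Lipschitz in each coordinate. Replacing $f$ by $f+g$ therefore changes the error $T(f+\varepsilon z)-f$ by at most $2\|g\|$ in norm. This gives (8). ∎

### 4.2. Dyadic doubling

We prove Theorem 3. Put $w(x)=x^{-1/\beta}\mathcal R(1,\Theta(x))$. Since $1/\beta=2(1-r)$, scaling gives the identity

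$$\mathcal R(\varepsilon,\Theta(C))=w(C/\varepsilon)\,C^{2(1-r)}\varepsilon^{2r}. \tag{9}$$

Let $X$ be a prior in $\Theta(x)$ and $X'$ an independent copy. By [B2], $X\oplus X'$ is a prior in $\Theta(2^\beta x)$. The copies occupy disjoint coordinates, so its Bayes risk in unit noise is $2b(1,X)$. Hence $\mathcal R(1,\Theta(2^\beta x))\ge2\mathcal R(1,\Theta(x))$, which says that

$$w(2^\beta x)\ge w(x). \tag{10}$$

By Theorem 2, (6) and (9), $w(x)\asymp1$ as $x\to\infty$. So the monotone limit

$$\gamma(x)=\lim_{m\to\infty}w(2^{m\beta}x),$$

taken over integers $m$, is finite and positive. Clearly $\gamma(2^\beta x)=\gamma(x)$.

By (5) and (9), $\lambda^{-2}w(x)\le w(\lambda x)\le\lambda^2w(x)$ for $\lambda\ge1$. These inequalities pass to $\gamma$, so both functions are continuous. By Dini's theorem the limit is uniform on $[1,2^\beta]$, which means that $w(x)\sim\gamma(x)$ as $x\to\infty$. Now apply (9) and (6). ∎

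## 5. Minimax linear risk

Linear estimators can be handled directly in model (1).

**THEOREM 4.** *We have $\tilde{\mathcal R}_L(n,\mathcal F)=O(n^{-r'})$. If $p<2$, then $\tilde{\mathcal R}_L(n,\mathcal F)\asymp n^{-r'}$.*

**PROOF.** A linear estimator has the form $L\bar y$, where $L$ maps the span of the $e_i$ linearly into $L^2$. In terms of the Hilbert–Schmidt norm, its risk is

$$\|LSf-f\|^2+\varepsilon_n^2\|L\|_{HS}^2.$$

Choose $J$ with $2^J\asymp n^{1/(2\alpha'+1)}$. Then $2^J\varepsilon_n^2\asymp2^{-2J\alpha'}\asymp n^{-r'}$ and $2^J/n\to0$.

For the upper bound, let $L$ project onto the span of $V$ and the levels below $J$. Then $\|L\|_{HS}^2\le2^J$, and $\|LSf-f\|\le\delta_n+K2^{-J\alpha'}$ by [B1]. Since $r'\le r$, Lemma 1 shows that the risk is $O(n^{-r'})$.

Now let $p<2$ and let $L$ be arbitrary. If $\|L^*\psi_{Jk}\|\ge1/4$ for every $k$, the variance term is at least $2^J\varepsilon_n^2/16$. Otherwise some $\psi=\psi_{Jk}$ has $\|L^*\psi\|<1/4$. By (3), $\|S\psi-\psi\|\le K2^J/n$, so for large $n$ we have $\|S\psi\|\le2$ and $\langle LS\psi,\psi\rangle\le1/2$. The function $f=C2^{-J\alpha'}\psi$ lies in $\mathcal F$ by [B1], because $\alpha'=\beta-1/p$. Its bias satisfies

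$$\|LSf-f\|\ge\langle f-LSf,\psi\rangle\ge\tfrac12C2^{-J\alpha'}.$$

In both cases the maximum risk is at least $n^{-r'}/K$. ∎

## 6. Asymptotic equivalence with sampled data

**THEOREM 5.** *As $n\to\infty$, $\tilde{\mathcal R}(n,\mathcal F)\sim\mathcal R(\varepsilon_n,\mathcal F)$.*

In view of (7), we must compare the sets $S\mathcal F$ and $\mathcal F$ in white noise. One inequality gives both directions.

### 6.1. Bayes risk is stable

**LEMMA 2.** *Let $X_0,X_1$ be priors on a common probability space with $\|X_1-X_0\|\le\delta$, and put $X_t=(1-t)X_0+tX_1$. Suppose that $\lambda>1$ and that $b(\lambda\varepsilon,X_t)^{1/2}\le M$ for $0\le t\le1$. Then*

$$b(\varepsilon,X_1)\le b(\lambda\varepsilon,X_0)+2\,\frac{\lambda^2+1}{\lambda^2-1}\,\delta M.$$

**PROOF.** Work in a Euclidean space containing the values of both priors, with standard normal density $\phi$. Let $U=sX_t$ and $Y=U+z$. The density of $Y$ is the finite mixture $\rho(y)=E\phi(y-U)$, and its entropy is

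$$H(s,t)=-E\log\rho(U+z).$$

Let a dot denote differentiation in either $s$ or $t$. Differentiating the mixture gives

$$(\nabla\rho/\rho)(Y)=E(U\mid Y)-Y,\qquad(\dot\rho/\rho)(Y)=E(\langle z,\dot U\rangle\mid Y).$$

Both are $O(1+\|z\|)$, locally uniformly in $(s,t)$, so we may differentiate $H$ under the expectation:

$$\dot H=E\langle Y-E(U\mid Y),\dot U\rangle-E\langle z,\dot U\rangle=E\langle U-E(U\mid Y),\dot U\rangle.$$

Put $s_0=1/(\lambda\varepsilon)$ and $s_1=1/\varepsilon$. The two choices of $\dot U$ are $X_t$ and $s(X_1-X_0)$. On the rectangle $[s_0,s_1]\times[0,1]$ they give

$$\partial_sH=s\,b(1/s,X_t),\qquad|\partial_tH|\le s^2\delta\,b(1/s,X_t)^{1/2}\le s^2\delta M, \tag{11}$$

by orthogonality and the Cauchy–Schwarz inequality, respectively.

Consider $\Delta=H(s_1,1)-H(s_0,1)-H(s_1,0)+H(s_0,0)$. Integrating in $t$ shows that $\Delta\le(s_1^2+s_0^2)\delta M$. Integrating in $s$, and using the monotonicity of $b$ in the noise level, shows that

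$$\Delta=\int_{s_0}^{s_1}s\,[b(1/s,X_1)-b(1/s,X_0)]\,ds\ge\frac{s_1^2-s_0^2}{2}\,[b(\varepsilon,X_1)-b(\lambda\varepsilon,X_0)].$$

Comparing the two bounds proves the lemma. ∎

### 6.2. Sampling is a small perturbation

We prove Theorem 5. Fix $\lambda\in(1,2]$ and write $\varepsilon=\varepsilon_n$. If $X$ is a prior in $\mathcal F$, the segment from $X$ to $SX$ lies in $\mathcal F^{\delta_n}$. By (8) and Lemma 1, we may use Lemma 2 with $\delta=\delta_n=o(\varepsilon^r)$ and $M=K\varepsilon^r$.

Apply it to $(X_0,X_1)=(X,SX)$, and then to $(SX,X)$ with $\varepsilon/\lambda$ in place of $\varepsilon$. Uniformly in $X$,

$$b(\varepsilon/\lambda,X)-o(\varepsilon^{2r})\le b(\varepsilon,SX)\le b(\lambda\varepsilon,X)+o(\varepsilon^{2r}).$$

Every prior in $S\mathcal F$ has the form $SX$. Taking suprema and using (5),

$$\lambda^{-2}\mathcal R(\varepsilon,\mathcal F)-o(\varepsilon^{2r})\le\mathcal R(\varepsilon,S\mathcal F)\le\lambda^2\mathcal R(\varepsilon,\mathcal F)+o(\varepsilon^{2r}).$$

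Divide by $\mathcal R(\varepsilon,\mathcal F)\asymp\varepsilon^{2r}$, let $n\to\infty$ and then let $\lambda\downarrow1$. This gives $\mathcal R(\varepsilon,S\mathcal F)\sim\mathcal R(\varepsilon,\mathcal F)$. Now (7) and Lemma 1 finish the proof. ∎

### 6.3. Proof of Theorem 1

Theorems 2 and 5 give $\tilde{\mathcal R}\asymp n^{-r}$, and Theorems 3 and 5 give (2). Theorem 4 gives the linear rate, except for the lower bound when $p\ge2$. In that case $r'=r$, and the bound follows from $\tilde{\mathcal R}_L\ge\tilde{\mathcal R}$. ∎

## 7. Discussion

### 7.1. Scope

The condition $p\le q$ enters only through the triangle inequality in [B2]. Triebel norms split exactly over the two halves of the interval, so they need no such condition. Exact asymptotics for Triebel balls with $p\ne q$ were left open in [DJ98, Sections 7 and 11.1.1], and Johnstone (1994) obtained them for a restricted class of estimators. We have not seen the unrestricted statement elsewhere.

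The longer route of [DJ98] yields information beyond Theorem 1 which ours does not. It expresses $\gamma$ through scalar problems, and it shows that a coordinatewise rule is asymptotically minimax. Zhang (2005) develops the coordinatewise theory for Besov balls with arbitrary $p$ and $q$.

### 7.2. Relation to other work

The closest earlier proof is that of [DJ98], completed by Donoho and Johnstone (1999). It draws on Donoho and Johnstone (1994) for the scalar problems, and on the quadratic hulls of Donoho, Liu and MacGibbon (1990) for the linear risk. The account in Johnstone (2019) follows the same general plan.

Renormalization was used to find rates by Donoho and Low (1992) and, for integrated loss, by Low (1993). The dyadic scaling behind the periodicity is that of [DJ98, Section 4.4], where it is an exact invariance of a relaxed problem. Our contribution is to use the inequality (10) for the original problem, in the manner of Fekete's superadditivity lemma, so that no relaxation is needed.

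The ingredients of Sections 4.1 and 5 are standard. The deterministic view of soft thresholding follows Donoho (1995), and thresholds growing beyond a critical level appear in Delyon and Juditsky (1996). Hypercube lower bounds are classical. The failure of linear methods on spiky functions goes back to Nemirovskii, Polyak and Tsybakov (1985).

The step function form of the data comes from Brown and Low (1996). Their equivalence of experiments uses $\delta_n=o(n^{-1/2})$, whereas we need only $\delta_n=o(n^{-r/2})$. The difference matters here, since equivalence of experiments fails for $\alpha<1/2$ and for $B^1_{1,1}$; see Reiß (2008, Section 3.3).

The identity in (11) is de Bruijn's identity in the form given by Guo, Shamai and Verdú (2005). Derivatives in other directions appear in Palomar and Verdú (2006). Continuity of Bayes risk and entropy under Wasserstein perturbations is studied by Wu and Verdú (2012) and Polyanskiy and Wu (2016). Han and Niles-Weed (2024) pass from an information comparison to a Bayes risk bound in a Gaussian sequence model. Lemma 2 is a variant of these ideas, with an error term that involves only the displacement and the risk, and not the dimension.

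## Appendix

**VERIFICATION OF [B2].** Let $u_j,c_j$ belong to $\theta$, and let $u_j',c_j'$ belong to $\theta'$. The step function of $\theta\oplus\theta'$ at level $j+1$ equals $2^\beta u_j(2t)$ on $[0,1/2)$ and $2^\beta u_j'(2t-1)$ on $[1/2,1)$. For $p<\infty$ it follows that

$$\|\theta\oplus\theta'\|_{\mathbf f}^p=2^{\beta p}\,\frac{\|\theta\|_{\mathbf f}^p+\|\theta'\|_{\mathbf f}^p}{2}.$$

If also $p\le q$, the triangle inequality in $\ell^{q/p}$ gives

$$\|\theta\oplus\theta'\|_{\mathbf b}^p=2^{\beta p}\,\Big\|\Big(\frac{c_j^p+(c_j')^p}{2}\Big)_j\Big\|_{\ell^{q/p}}\le2^{\beta p}\,\frac{\|\theta\|_{\mathbf b}^p+\|\theta'\|_{\mathbf b}^p}{2}.$$

For $p=\infty$ we have $\|\theta\oplus\theta'\|_{\mathbf f}=2^\beta\max(\|\theta\|_{\mathbf f},\|\theta'\|_{\mathbf f})$. This also covers the remaining Besov case $p=q=\infty$. ∎

**PROOF OF LEMMA 1.** By (3), at most $K$ wavelets of a given level are nonzero at any point. So level $j$ of the series is bounded uniformly by $Kc_j2^{-j(\alpha-1/p)}$. These bounds are summable, because either $\alpha>1/p$, or $\alpha=1/p$ and $\sum c_j\le C$. Hence the series converges uniformly, and $S$ can be applied term by term.

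Put $g_{jk}=S\psi_{jk}-\psi_{jk}$. There are two cases, both read off from (3).

- If $2^j\le n$, then $|g_{jk}|\le K2^{3j/2}/n$, and $g_{jk}$ vanishes outside a set of measure $K2^{-j}$.
- If $2^j>n$, then $|g_{jk}|\le K2^{j/2}$, and $g_{jk}$ vanishes outside a set of measure $K/n$.

In either case, for every $\kappa\in[1/p',1]$,

$$\|g_{jk}\|_{L^{p'}}\le K2^{j(1/2-1/p')}(2^j/n)^\kappa.$$

At most $K$ of the $g_{jk}$ of a given level are nonzero at any point. Since $p'\ge2$ and $p'\ge p$,

$$\Big\|\sum_k\theta_{jk}g_{jk}\Big\|\le\Big\|\sum_k\theta_{jk}g_{jk}\Big\|_{L^{p'}}\le K\|\theta_{j\cdot}\|_{\ell^p}\max_k\|g_{jk}\|_{L^{p'}}\le Kn^{-\kappa}c_j2^{-j(\alpha'-\kappa)}.$$

The component of $f$ in $V$ has Lipschitz constant at most $K$. Therefore

$$\|Sf-f\|\le Kn^{-\kappa}\Big(1+\sum_jc_j2^{-j(\alpha'-\kappa)}\Big).$$

Note that $r/2<\min(\alpha,1/2)\le\alpha'$. If $\alpha>1/p$, then also $1/p'<\alpha'$, and we choose $\kappa$ with $\max(1/p',r/2)<\kappa<\min(\alpha',1)$. If $\alpha=p=q=1$, we take $\kappa=\alpha'=1/2$ and use $\sum c_j\le C$. In both cases $\kappa>r/2$ and the sum is bounded uniformly over $\mathcal F$. ∎
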